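# Limits of Iterate Rescaling for Stochastic Variance Reduced Gradient Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how much a gradient method can gain by multiplying its iterate by a scalar, the operation behind the sufficient decrease method SVRG-SD of Shang et al. We allow the scalars to be arbitrary real numbers, chosen with full knowledge of the objective. On quadratics, this freedom alone gives Nesterov's rate. On general $L$-smooth convex functions, we prove that $N$ rescalings are worth only about $\log_2N$ steps of an optimal method: with total step length $H\le N/L$ and initial distance $R$, the best achievable worst-case error is $\Theta\big(R^2/(H+L^{-1}\log^2N)\big)$. In dimension $d$, exactly $2^d-1$ rescaled steps of bounded total length are needed in the worst case to get arbitrarily close to the minimum. For strongly convex problems and step sizes at most $2/L$, every choice of scalars needs $\Omega(\kappa\log(1/\varepsilon))$ steps. Moreover, our analysis covers the momentum term of SVRG-SD. No rule for its scaling coefficient improves its $O(1/S)$ rate for non-strongly convex problems by more than a squared logarithm.

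## 1 Introduction

Stochastic variance reduction methods such as SVRG [2] and SAGA [3] minimize a finite sum at the per-iteration cost of stochastic gradient descent. Their standard guarantees are linear in the condition number $\kappa$ for strongly convex (SC) problems. For non-strongly convex (non-SC) problems, methods of this type have error $O(1/S)$ after $S$ epochs. Katyusha [4] improves these dependences to $\sqrt\kappa$ and $O(1/S^2)$.

Shang et al. [1] took a different route. Their method, SVRG-SD, multiplies the current iterate by a real coefficient $\theta$, chosen to decrease the objective. Its stated guarantees have the unaccelerated order, yet it usually outperforms Katyusha in their experiments. They also note that a stronger decrease would improve their bound. This raises the question of whether a better rule for $\theta$ can give an accelerated rate.

**Challenges and Main Contributions.** The usual hard instances cannot answer this question. A one-dimensional instance is solved by one step and one rescaling. On any quadratic, suitable coefficients match the conjugate gradient method (Section 3.3). A lower bound must therefore use a non-quadratic function, and must control trajectories that pass arbitrarily near the origin or arbitrarily far from it. We construct a single function that is hard for all coefficient sequences at once. Our results are as follows.

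- Gradient descent and SVRG with short steps and arbitrary rescalings need $\Omega(\kappa\log(1/\varepsilon))$ steps for SC problems and $\Omega(LR^2/\varepsilon)$ steps for non-SC problems. To our knowledge, only the square-root bounds valid for all first-order methods [5] were known for this class.
- We extend the non-SC bound to methods that also mix in a second sequence with arbitrary coefficients. For SVRG-SD with epoch length $m$, this gives $\Omega\big(LR^2/(mS\log^2(mS))\big)$ for every rule for $\theta$.
- Conversely, $2^k-1$ rescaled steps of arbitrarily small total length simulate $k$ steps of any linear-span method. This matches our lower bound for rescaled gradient descent up to a constant factor.
- The exponential cost is exact. The worst-case number of rescaled steps in dimension $d$ is the Tower of Hanoi number $2^d-1$, whereas $d$ steps suffice for quadratics.

## 2 Preliminary and Related Work

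### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $(a)_+=\max\{a,0\}$. Logarithms are to base 2. The letters $c,C$ denote positive absolute constants, which we have not tried to optimize. We consider

$$\min_x\;F(x)=\frac1n\sum_{i=1}^nf_i(x).\tag{1}$$

This is the composite problem of [1] with zero regularizer, so our lower bounds also apply to the composite class.

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient, and $F$ has a minimizer $x^*$.

**Assumption 2** (SC case only). $F-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$. We put $\kappa=L/\mu$.

### 2.2 SVRG and SVRG-SD

Both methods use the estimator $\widetilde\nabla f_i(x)=\nabla f_i(x)-\nabla f_i(\widetilde x)+\nabla F(\widetilde x)$, where $\widetilde x$ is a snapshot point. An epoch of SVRG-SD with step size $\eta$ and parameter $\sigma\in(0,1]$ starts from $x_0=\widehat x_0$ and performs, for $k=1,\dots,m$,

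$$\widehat x_k=\theta_kx_{k-1},\qquad x_k=x_{k-1}-\eta\widetilde\nabla f_{i_k}(x_{k-1})+(1-\sigma)(\widehat x_k-\widehat x_{k-1}).\tag{2}$$

In the non-SC version, the next epoch starts from $[x_m-(1-\sigma)\widehat x_m]/\sigma$, and the output is an average of points $\widehat x_k$. For $\sigma=1/2$ and $\eta=1/(19L)$, the error bound stated in [1, Theorem 2] is

$$O\Big(\frac{L\|\widetilde x^0-x^*\|^2}{mS}+\frac{F(\widetilde x^0)-F(x^*)}{S}\Big),\tag{3}$$

where $\widetilde x^0$ is the initial point.

### 2.3 Lower Bounds for Deterministic Optimization

Without rescaling, a one-dimensional Huber function shows that gradient descent with total step length $H$ has worst-case error $\Omega(R^2/(H+1/L))$; see Drori and Teboulle [7]. Long steps increase $H$, and the silver schedule attains the rate $N^{-\log(1+\sqrt2)}$ in this way [8]. Ma and Chen [9] began a series of lower bounds for predetermined step sizes, including [10], which led to the proof by Jeong and Hong [11] that this rate is sharp. Adaptive step sizes can do slightly better [12]. These works do not allow rescaling. Arjevani and Shamir [13] rule out acceleration on smooth convex functions for linear methods with time-invariant coefficients. Goujaud et al. [14] do so on SC functions for the heavy-ball method with constant parameters. In our setting, the coefficients may vary and may depend on the objective.

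Our construction uses several known ingredients. These are a maximum of coordinate functions [5], smoothing by infimal convolution [15], a norm term inside the maximum [16], and a chain whose links have flat regions [17]. Our upper bound uses the compute–uncompute recursion of reversible and register computation [18, 19]. The new part is the proof that a rescaled method cannot avoid this recursion.

## 3 Gradient Methods with Arbitrary Rescaling

In this section, we define the two classes of methods that we study. All our hard instances have $f_1=\dots=f_n=F$. The SVRG estimator then equals $\nabla F$ for every $n$, every snapshot and every sample, so it suffices to consider exact gradients.

### 3.1 Scaled Runs

A *scaled run* of length $N$ is a sequence

$$x_0=0,\qquad x_{t+1}=\theta_t\big(x_t-\eta_t\nabla F(x_t)\big),\qquad 0\le t<N,\tag{4}$$

with real $\theta_t,\eta_t$. Its *total step length* is $\sum_t|\eta_t|$. We impose no decrease condition and no bound on $\theta_t$. On our instances, this class contains SVRG started at the origin, with each epoch continuing from the last iterate and any rescaling inserted after each step.

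### 3.2 Momentum and Coupled Runs

A *coupled run from $z_0$* starts at a multiple $x_0$ of $z_0$ and performs

$$z_{t+1}=z_t-\gamma_t\nabla F(x_t),\qquad x_{t+1}=\theta_t\big(x_t-\eta_t\nabla F(x_t)\big)+\tau_tz_{t+1},\tag{5}$$

with real $\theta_t,\tau_t,\eta_t,\gamma_t$. This is linear coupling [20] with unrestricted coefficients. Scaled runs are the case $x_0=0$ and $\gamma_t=\tau_t=0$.

**Property 1.** *If all $f_i$ equal $F$, then $S$ epochs of the non-SC version of SVRG-SD, with any coefficients $\theta_k$, form a coupled run from $\widetilde x^0$ of length $mS$, with $\eta_t=0$ and $\gamma_t=\eta/\sigma$.*

Indeed, put $z_k=[x_k-(1-\sigma)\widehat x_k]/\sigma$, as in the analysis of [1]. Then (2) becomes

$$z_k=z_{k-1}-\frac\eta\sigma\nabla F(x_{k-1}),\qquad x_k=(1-\sigma)\theta_kx_{k-1}+\sigma z_k.$$

A restart leaves $z$ unchanged and replaces $x_m$ by $z_m$. This corresponds to $(\theta_t,\tau_t)=(0,1)$ in the last step of the epoch.

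### 3.3 Coefficients for Ridge Regression

Let $F(x)=\frac12x^TAx-b^Tx$ and fix any constant step size $\eta>0$. Unrolling (4) gives Horner's scheme:

$$x_N=\eta\sum_{i=0}^{N-1}(\theta_{N-1}\cdots\theta_{N-1-i})(I-\eta A)^ib.$$

The $N$ products can take any nonzero values. Hence the reachable points are dense in $\mathrm{span}\{b,Ab,\dots,A^{N-1}b\}$, which contains the $N$-th conjugate gradient iterate. On quadratics, rescaling therefore attains error $O(LR^2/N^2)$, and it comes arbitrarily close to a minimizer after $d$ steps in dimension $d$. Both statements hold however small $\eta$ is.

## 4 Lower Bound Analysis

In this section, we show that this acceleration fails for general smooth convex functions. An *output* of a scaled run is any point in the span of $\nabla F(x_0),\dots,\nabla F(x_{N-1})$. For a coupled run, we also include $z_0$ in the span. Thus every iterate and every average of iterates is an output.

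The idea is the following. On our function, a short step can write only a small amount into a new coordinate $j$, and only while coordinate $j-1$ is a sizable fraction of the iterate. Rescaling preserves ratios between coordinates. To make coordinate $j$ sizable quickly, a run must build up coordinate $j-1$, take a step, and then remove coordinate $j-1$ again. Removing a coordinate is as hard as building it, so the cost obeys the recursion $T_j\ge2T_{j-1}+1$.

### 4.1 Lower Bound for SC Problems

**Theorem 1 (SC).** *There is an absolute constant $\kappa_0$ such that the following holds. For all $L/\mu=\kappa\ge\kappa_0$ and $N\ge1$, there is an $L$-smooth, $\mu$-strongly convex $F$ on which every output $\overline x$ of every scaled run of length $N$ with $|\eta_t|\le2/L$ satisfies*

$$F(\overline x)-F(x^*)\ge c\,e^{-CN/\kappa}\,[F(0)-F(x^*)].$$

The proof is in Appendix B. Gradient descent with $\theta_t=1$ and $\eta_t=1/L$ reduces the gap by the factor $(1-1/\kappa)^N$, so the exponent has the right order.

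### 4.2 Lower Bound for Non-SC Problems

The next theorem restricts only the sums of the step sizes. Individual steps may be long or negative.

**Theorem 2 (Non-SC).** *Let $N\ge1$, $L,R>0$ and $H,\Gamma\ge0$. In dimension $\lceil\log N\rceil+4$, there are a convex $L$-smooth $F$ with a minimizer satisfying $\|x^*\|\le R/2$, and a point $z_0$ with $\|z_0\|=R/2$, with the following property. For every coupled run from $z_0$ of length $N$ with $\sum_t|\eta_t|\le H$ and $\sum_t|\gamma_t|\le\Gamma$, every output satisfies*

$$F(\overline x)-F(x^*)\ge\frac{cR^2}{H+(\Gamma+1/L)\log^2(N+1)}.$$

The proof is in Appendix C. For scaled runs with $|\eta_t|\le2/L$, the bound is $\Omega(LR^2/N)$, with no logarithmic loss. For coupled runs, it is attained up to the logarithmic factor by Nesterov's method [6, 20], which has $H\le\Gamma=\Theta(N^2/L)$. A nonzero $z_0$ is necessary: if $z_0=0$, one can shrink every $\gamma_t$ and enlarge every $\tau_t$ without changing any $x_t$.

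Taking $H=0$ and $\Gamma=2mS/L$ and using Property 1, we obtain the following.

**Corollary 1 (SVRG-SD).** *For all $n,m,S,L,R$, there are an instance of (1) satisfying Assumption 1 and an initial point with $\|\widetilde x^0-x^*\|\le R$ such that the following holds. For $\sigma\in[1/2,1]$, $0<\eta\le1/L$, any coefficients $\theta_k$ and any sampled indices, the output of the non-SC version of SVRG-SD satisfies*

$$F(\overline x)-F(x^*)\ge\frac{cLR^2}{mS\log^2(mS+1)}.$$

Thus no rule for $\theta$, even one that knows $x^*$, improves the first term of (3) by more than a squared logarithm. In particular, no such rule gives the $O(1/S^2)$ rate of Katyusha.

## 5 Extensions and Matching Upper Bounds

### 5.1 Simulation by Rescaling

The term $L^{-1}\log^2(N+1)$ in Theorem 2 reflects a real gain. Let $\mathcal F_{L,R}$ be the class of convex $L$-smooth functions, in any dimension, that have a minimizer of norm at most $R$.

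**Theorem 3.** *Fix real numbers $c_{il}$ and consider the method*

$$q_0=0,\qquad q_i=\sum_{l<i}c_{il}\nabla F(q_l),\qquad 1\le i\le k.$$

*For all $L,R,\varepsilon>0$, there are coefficients $\theta_t$ and $\eta_t\ge0$, independent of $F$, with $\sum_t\eta_t\le\varepsilon$, such that the scaled run of length $N=2^k-1$ satisfies $\|x_N-q_k\|\le\varepsilon$ for every $F\in\mathcal F_{L,R}$.*

**Corollary 2.** *Let $0<H\le N/L$. With the infimum taken over scaled runs of length $N$ and total step length at most $H$,*

$$\sup_{F\in\mathcal F_{L,R}}\ \inf_{\theta,\eta}\ [F(x_N)-F(x^*)]=\Theta\Big(\frac{R^2}{H+L^{-1}\log^2(N+1)}\Big).$$

*The same holds with the supremum and infimum exchanged.*

Both proofs are in Appendix D. By the last statement, knowing $F$ in advance is worth only a constant factor. The simulation uses very large coefficients and is not meant as a practical method.

### 5.2 The Exact Number of Steps in Dimension $d$

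**Theorem 4.** *Fix $d\ge1$ and $L,H>0$, and consider scaled runs of total step length at most $H$.*

1. *For every convex $L$-smooth $F$ on $\mathbb R^d$ with a minimizer, the infimum of $F(x_N)$ over runs of length $N=2^d-1$ equals $\min F$.*
2. *For some such $F$, the infimum over runs of length at most $2^d-2$ is strictly larger than $\min F$.*

The proof is in Appendix E.

## 6 Conclusions & Future Work

We determined the worst-case value of rescaling the iterate of a gradient method. With short steps, rescaling gives full acceleration on quadratics. On general smooth convex functions, it improves the number of steps by at most a constant factor. With the momentum term of SVRG-SD, the gain in the non-SC case is at most a squared logarithm.

Several cases remain open. We do not know whether the logarithms in Corollary 1 can be removed, or whether that corollary holds for the particular initial point $\widetilde x^0=0$. Our models do not contain the SC version of SVRG-SD, which restarts from an average of rescaled iterates. They also do not contain SAGA-SD with $n\ge2$, which stores old gradients. In both cases, unrestricted coefficients may be able to use the stored vectors as extra memory.

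# Supplementary Materials

## Appendix A: The Hard Function and Three Lemmas

Fix integers $d,D\ge1$. A point consists of blocks $x=(x[0],x[1],\dots,x[d])$, where $x[d]\in\mathbb R^D$ and all other blocks are scalars. We write $|x[j]|$ for the Euclidean norm of a block and $e_0$ for the unit vector of block $0$. Only Appendix B needs $D>1$.

For $1\le j\le d$, put

$$g_j=8\min\{d+1-j,\sqrt d\},\qquad B_j=1+\sum_{i=j+1}^dg_i^{-2}.$$

Then $g_d=8$, $g_1=8\sqrt d$ and $g_j\le g_{j-1}\le2g_j$. Moreover, $\sum_jg_j^{-2}\le(\pi^2/6+1)/64<1/24$, so $B_j\le25/24$. For $y\in\mathbb R^D$, let

$$\psi(y)=-4y_1+\sum_{l=1}^{D-1}4^{1-l}\big(y_l-y_{l+1}-4^{-l-1}\big)_+.$$

This function is convex, vanishes at $0$, and has Lipschitz constant at most $4+4\sqrt2/3<6$. Define

$$\phi_0(p)=8\|p\|-3,\qquad \phi_j(p)=B_j-g_jp[j]\quad(1\le j<d),\qquad \phi_d(p)=1+\psi(p[d]).$$

For $1\le j\le d$, we have $|\phi_j(p)-B_j|\le g_j|p[j]|$. Given $K\ge2^{20}d^2=256g_1^4$, let

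$$P=\max_{0\le j\le d}\phi_j,\qquad f(x)=\min_p\Big\{P(p)+\frac K2\|x-p\|^2\Big\}.$$

We use the standard properties of the Moreau envelope. The function $f$ is convex and $K$-smooth, satisfies $f\le P$, and has the same minimizers and minimum as $P$. The minimizing $p$ satisfies $\nabla f(x)=K(x-p)\in\partial P(p)$. Since $\phi_0$ and $\phi_d$ are $8$-Lipschitz,

$$f(x)\ge\max\{\phi_0(x),\phi_d(x)\}-32/K.\tag{6}$$

Let $p^\circ[0]=0$, $p^\circ[j]=B_j/g_j$ for $1\le j<d$, and $p^\circ[d]=(1/4,0,\dots,0)$. Then

$$\|p^\circ\|^2\le\frac{(25/24)^2}{24}+\frac1{16}<\frac19,\qquad f(p^\circ)\le P(p^\circ)\le\frac14.\tag{7}$$

As $P\ge\phi_0$, minimizers of $f$ exist and have norm at most $13/32<1/2$.

The first lemma splits the gradient into a multiple of $x$ and a remainder that is available only in certain regions.

**Lemma 1.** *For every $x$, we can write $\nabla f(x)=\xi x-v$ with $\xi\in[0,28]$ and $v[0]=0$, so that the following hold.*

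1. *$|\nabla f(x)[0]|\le8$, and $|\nabla f(x)[j]|\le g_j$ and $|v[j]|\le g_j$ for $j\ge1$.*
2. *If $j\ge2$ and $v[j]\ne0$, then $|x[j-1]|+|x[j]|\ge(1+\|x\|)/(8g_j^3)$.*
3. *If $v[d]\ne0$, then $\|x\|\le3$.*
4. *$|v[d]_i|\le4^{2-i}$ for all $i$. If $i\ge2$ and $v[d]_i\ne0$, then $|x[d]_l|+|x[d]_{l+1}|\ge4^{-l}/8$ for some $l\in\{i-1,i\}$ with $l<D$.*

*Proof.* Let $p$ be the minimizing point for $x$. The gradient is a convex combination, with weights $\alpha_j$, of subgradients of the pieces satisfying $\phi_j(p)=P(p)$. If $\alpha_0>0$, then $8\|p\|-3\ge\phi_d(p)\ge1-6\|p\|$, so $\|p\|\ge2/7$. Hence

$$K(x-p)=\nu p-q.$$

Here $\nu=8\alpha_0/\|p\|\le28$, with $\nu=0$ if $\alpha_0=0$. Also $q[0]=0$, and for $j\ge1$ the block $-q[j]$ is $\alpha_j$ times a subgradient of $\phi_j$ with respect to $p[j]$. Solving gives $p=(Kx+q)/(K+\nu)$. The decomposition therefore holds with

$$\xi=\frac{K\nu}{K+\nu},\qquad v=\frac{Kq}{K+\nu}.$$

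Part 1 follows from $\|\nu p\|=8\alpha_0$, $|q[j]|\le\alpha_jg_j$ and $g_j\ge8$. Likewise, $\|\nabla f(x)\|\le g_1$.

For part 2, we have $\phi_j(p)=P(p)$. Put $E=|p[j-1]|+|p[j]|$. The inequality $\phi_j(p)\ge\phi_{j-1}(p)$ gives $2g_jE\ge g_j^{-2}$. The inequality $\phi_j(p)\ge\phi_0(p)$ then gives

$$1+\|p\|\le2+g_jE\le5g_j^3E.$$

Since $x-p=\nabla f(x)/K$, we have $E\le|x[j-1]|+|x[j]|+3g_j/K$ and $\|x\|\le\|p\|+g_1/K$. Thus

$$1+\|x\|\le5g_j^3\big(|x[j-1]|+|x[j]|\big)+16g_1^4/K.$$

The last term is at most $1/16$, which proves part 2.

For part 3, $8\|p\|-3\le\phi_d(p)\le1+6\|p\|$. So $\|p\|\le2$ and $\|x\|\le3$.

For part 4, the form of $\psi$ gives

$$q[d]_i=\alpha_d\big(4^{2-i}\lambda_{i-1}-4^{1-i}\lambda_i\big),\qquad\lambda_0=1,\quad\lambda_D=0,\tag{8}$$

where, for $1\le l<D$, the number $\lambda_l\in[0,1]$ is a subgradient of $(\cdot)_+$ at $p[d]_l-p[d]_{l+1}-4^{-l-1}$. Hence $|v[d]_i|\le|q[d]_i|\le4^{2-i}$, and $|p[d]_i|\le|x[d]_i|+4^{2-i}/K$. If $i\ge2$ and $v[d]_i\ne0$, then $\lambda_l>0$ for some $l\in\{i-1,i\}$. For this $l$,

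$$4^{-l-1}\le p[d]_l-p[d]_{l+1}\le|x[d]_l|+|x[d]_{l+1}|+20\cdot4^{-l}/K,$$

and the claim follows. ∎

The second lemma is the Tower of Hanoi recursion. Give each step $t\in\{0,\dots,N-1\}$ a weight $\omega_t\ge1$. An interval of steps $I=[t_1,t_2)$ is *$j$-short* if $\sum_{t\in I}\omega_t<2^j-1$. For a vector $u$ with blocks $1,\dots,d$, let $\|u\|_\infty=\max_j|u[j]|$.

**Lemma 2.** *Let $0<\rho_1\le\dots\le\rho_d\le1$. Suppose that vectors $u_0,\dots,u_N$ and numbers $s_t\ge\|u_t\|_\infty$ and $h_t\ge0$ satisfy the following conditions.*

- *(a) $\|u_{t+1}-u_t\|_\infty\le h_ts_t$.*
- *(b) If $j\ge2$ and $u_{t+1}[j]\ne u_t[j]$, then $|u_t[j-1]|+|u_t[j]|\ge\rho_js_t$.*
- *(c) Every $j$-short interval $I$ has $\sum_{t\in I}h_t\le\rho_j^2/32$.*

*Then every $j$-short interval $[t_1,t_2)$ satisfies*

$$|u_{t_2}[j]-u_{t_1}[j]|\le\frac{\rho_j}8\max\{\|u_{t_1}\|_\infty,\|u_{t_2}\|_\infty\}.$$

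The right-hand side involves only the endpoints. The intermediate vectors may be arbitrarily large.

*Proof.* We use induction on $j$. A $1$-short interval is empty. Let $j\ge2$, let $M$ be the maximum in the statement, and put $\bar h=\sum_{t_1\le t<t_2}h_t\le\rho_j^2/32$.

We may assume that some step of the interval changes block $j$. Among these steps, choose $t^*$ with the largest value $s=s_{t^*}$. By (a),

$$|u_t[j]-u_{t_1}[j]|\le\bar hs\qquad(t_1\le t\le t_2).\tag{9}$$

It therefore suffices to show that $s\le4M/\rho_j$.

Suppose that $s>4M/\rho_j$. Then $M$, $\|u_{t^*}\|_\infty$ and $\|u_{t^*+1}\|_\infty$ are all at most $2s$. The intervals $[t_1,t^*)$ and $[t^*+1,t_2)$ have total weight less than $2^j-2$, so one of them is $(j-1)$-short. Apply the induction hypothesis to that interval. If it is the second one, also apply (a) at $t^*$. In either case,

$$|u_{t^*}[j-1]|\le M+\rho_js/4+\bar hs.$$

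By (9), $|u_{t^*}[j]|\le M+\bar hs$. Condition (b) now gives

$$\rho_js\le2M+\frac{\rho_js}4+2\bar hs<\Big(\frac12+\frac14+\frac1{16}\Big)\rho_js,$$

a contradiction. ∎

The third lemma removes the coefficients $\theta_t$ and $\tau_t$ from a run. From now on, let

$$\rho_j=\frac1{32g_j^4},\qquad\delta=2^{-60}.$$

**Lemma 3.** *Consider either a coupled run on $f$ from $z_0=e_0/2$ with $\sum_t|\gamma_t|\le1/(256g_1^4)$, or a scaled run on $f+\frac12\|\cdot\|^2$. Suppose that $\theta_t\ne0$ and $|\eta_t|\le1/58$ for all $t$, and that*

$$\sum_{t\in I}(|\eta_t|+|\gamma_t|)\le\delta\,2^{j-d}\quad\text{for all }j\le d\text{ and all }j\text{-short }I.\tag{10}$$

*Let $v_t$ be the vector of Lemma 1 at $x_t$. Put $a_t=x_t[0]/z_t[0]$ and $w_t=x_t-a_tz_t$. (For a scaled run, take $z_t=e_0/2$; then $w_t=x_t$.) There are nonzero scalars $\pi_t$ such that*

$$u_t[j]=\frac{w_t[j]}{\pi_tg_j},\qquad s_t=\frac{1+\|x_t\|}{|\pi_t|},\qquad h_t=8(|\eta_t|+|\gamma_t|)$$

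*satisfy $u_0=0$ and the hypotheses of Lemma 2. Moreover, the inequality in (b) holds whenever $j\ge2$ and $v_t[j]\ne0$.*

*Proof.* In both cases, the gradient at $x_t$ is $\xi_tx_t-v_t$ with $\xi_t\in[0,29]$. Hence $1-\eta_t\xi_t\ge1/2$. Lemma 1(1) gives $z_t[0]\ge1/4$ and $|z_t[j]|\le1/(256g_j^3)$ for $j\ge1$. Therefore

$$|a_t|\le4\|x_t\|,\qquad|w_t[j]-x_t[j]|\le\frac{\|x_t\|}{64g_j^3}\quad(j\ge1).\tag{11}$$

In particular, $s_t\ge\|u_t\|_\infty$. Also, $w_0=0$ because $x_0$ is a multiple of $z_0$.

Write $\equiv$ for equality modulo the line $\mathbb Rz_{t+1}$. From $z_t\equiv\gamma_t(\xi_tx_t-v_t)$ and $x_t=w_t+a_tz_t$, we get

$$(1-a_t\gamma_t\xi_t)\,x_t\equiv w_t-a_t\gamma_tv_t.$$

By (5), $w_{t+1}\equiv\theta_t[(1-\eta_t\xi_t)x_t+\eta_tv_t]$. Combining the two relations,

$$(1-a_t\gamma_t\xi_t)\,w_{t+1}\equiv\theta_t\big[(1-\eta_t\xi_t)w_t+(\eta_t-a_t\gamma_t)v_t\big].$$

Both sides vanish in block $0$, whereas $z_{t+1}[0]\ne0$. So the two sides are equal. Furthermore, $1-a_t\gamma_t\xi_t=z_{t+1}[0]/z_t[0]>0$. Define $\pi_0=1$ and $\pi_{t+1}=\pi_t\theta_t(1-\eta_t\xi_t)/(1-a_t\gamma_t\xi_t)$. Then

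$$\frac{w_{t+1}}{\pi_{t+1}}=\frac{w_t}{\pi_t}+\frac{\eta_t-a_t\gamma_t}{1-\eta_t\xi_t}\cdot\frac{v_t}{\pi_t}.\tag{12}$$

Condition (a) follows from (11), (12) and $|v_t[j]|\le g_j$.

By (12), block $j$ changes only if $v_t[j]\ne0$. In that case, for $j\ge2$, Lemma 1(2) and (11) give

$$|w_t[j-1]|+|w_t[j]|\ge\frac{1+\|x_t\|}{16g_j^3}.$$

Since $g_{j-1}\le2g_j$, this implies (b).

Finally, put $k=d+1-j$. We have $g_j\le8k$, and $k^8\le2^{17+k}$ for all integers $k\ge1$. Hence

$$\rho_j^2/32=2^{-15}g_j^{-8}\ge2^{-56-k}=8\delta\,2^{j-d},$$

so (10) implies (c). ∎

In the lower bound proofs below, we assume that all $\theta_t\ne0$. This loses nothing. The iterates and gradients are continuous in the $\theta_t$, and the hypotheses do not involve the $\theta_t$. Each conclusion, that a gradient coordinate vanishes or that $f(x_N)\ge1/2$, is preserved under limits.

## Appendix B: Proof of Theorem 1

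*Proof.* After dividing the objective by $\mu$, we may take $\mu=1$ and $L=\kappa$. Let $\kappa_0=2^{64}$ and

$$K=\kappa-1,\qquad d=\lfloor\log(\delta\kappa/2)\rfloor,\qquad W=2^{d-2},\qquad D=\lceil N/W\rceil+1.$$

Then $d\ge3$, $K\ge2^{20}d^2$ and $\delta\kappa/16\le W\le\delta\kappa/8$. The function $F=f+\frac12\|\cdot\|^2$ is $\kappa$-smooth and $1$-strongly convex. Take $\omega_t=1$. A $j$-short interval has total step length at most $2^j\cdot2/\kappa\le\delta2^{j-d}$, so Lemma 3 applies.

*Step 1: each new coordinate of the last block takes $W$ steps.* We show by induction on $k$ that

$$v_t[d]_i=0\qquad\text{for all }i>k\text{ and }t<\min\{kW,N\}.\tag{13}$$

The case $k=0$ is vacuous. Note that a coordinate of $x_t$ vanishes if it vanishes in $v_0,\dots,v_{t-1}$.

Assume (13) for $k$, and suppose that it fails for $k+1$. Let $b\in[kW,(k+1)W)$ be the first step with $v_b[d]_i\ne0$ for some $i\ge k+2$. All coordinates of $x_b[d]$ beyond $k+1$ vanish. Lemma 1(4) therefore gives

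$$|x_b[d]_{k+1}|\ge4^{-k}/32.\tag{14}$$

Let $t\in[kW,b)$ satisfy $v_t[d]\ne0$. The interval $[t,b)$ is $(d-1)$-short, and hence also $d$-short. Lemma 2 for $j=d-1$ and $j=d$, together with (b) at $t$, gives

$$\rho_ds_t\le|u_t[d-1]|+|u_t[d]|\le2s_b+\frac{\rho_d}4(s_t+s_b).$$

Thus $s_t\le3s_b/\rho_d$. We have $s_t\ge1/|\pi_t|$, and Lemma 1(3) gives $s_b\le4/|\pi_b|$. Consequently,

$$|\pi_b/\pi_t|\le12/\rho_d=12\cdot2^{17}.$$

In words, whatever was written into the last block at time $t$ has been amplified by at most a constant at time $b$.

By the induction hypothesis, only such times $t$ contribute to coordinate $k+1$ of the last block in (12). Summing (12) and using Lemma 1(4),

$$|x_b[d]_{k+1}|\le W\cdot12\cdot2^{17}\cdot\frac4\kappa\cdot4^{1-k}\le24\cdot2^{17}\delta\,4^{-k}<4^{-k}/32.$$

This contradicts (14) and proves (13). Taking $k=D-1$, the last coordinate of every gradient of the run vanishes. Hence $\overline x[d]_D=0$.

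*Step 2: the last coordinate of the minimizer.* Since $\nabla f(x^*)=-x^*$, the minimizing point for $x^*$ is $p=(1+1/K)x^*$, and $(1+\xi)x^*=v$. Thus $p$ is a positive multiple of $q$. Put $Q_l=\sum_{i>l}p[d]_i$. By (8), there is $\beta\ge0$ with

$$Q_l=\beta\,4^{1-l}\lambda_l\ge0\qquad(0\le l\le D).$$

By (7),

$$1-4p[d]_1\le P(p)\le F(x^*)\le F(p^\circ)<1/2,$$

so $Q_0\ge p[d]_1\ge1/8$.

We claim that $Q_l\ge4^{-l}/8$ for all $l<D$. If $\lambda_l=1$, then $Q_l=4^{-l}Q_0$ and the claim holds. Otherwise,

$$Q_{l-1}-2Q_l+Q_{l+1}=p[d]_l-p[d]_{l+1}\le4^{-l-1}.$$

By induction, $2Q_l\ge4^{1-l}/8-4^{-l-1}=4^{-l}/4$, as claimed. In particular, $x^*[d]_D\ge Q_{D-1}/2\ge4^{1-D}/16$.

Strong convexity and Step 1 now give

$$F(\overline x)-F(x^*)\ge\tfrac12\|\overline x-x^*\|^2\ge16^{-\lceil N/W\rceil}/512.$$

Finally, $F(0)-F(x^*)\le25/24+3<5$ and $W\ge\delta\kappa/16$. This completes the proof. ∎

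## Appendix C: Proof of Theorem 2

*Proof.* Take $D=1$ and $d=\lceil\log N\rceil+3$, so that $8N\le2^d<16N$. Put

$$T=2^{64}\big(H+(\Gamma+1/L)d^2\big),\qquad K=LT,\qquad F(x)=\frac{R^2}Tf(x/R),\qquad z_0=\frac R2e_0.$$

Then $K\ge2^{20}d^2$, the function $F$ is convex and $L$-smooth, and $\|x^*\|\le R/2$. Dividing all points by $R$ and all step sizes by $T$ turns a run on $F$ into a run on $f$ from $e_0/2$. We work with this run. It satisfies

$$\sum_t(|\eta_t|+|\gamma_t|)\le\frac\delta{16},\qquad\sum_t|\gamma_t|\le\frac1{256g_1^4}.$$

Choose weights that measure both time and step length:

$$\omega_t=1+\frac{16N}\delta(|\eta_t|+|\gamma_t|).$$

On a $j$-short interval, the sum of $|\eta_t|+|\gamma_t|$ is at most $\delta2^j/(16N)\le\delta2^{j-d}$. So Lemma 3 applies.

The total weight is at most $2N<2^{d-1}-1$. Hence every interval $[0,t)$ is both $(d-1)$-short and $d$-short. Since $u_0=0$, Lemma 2 gives

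$$|u_t[d-1]|+|u_t[d]|\le\rho_ds_t/4<\rho_ds_t\qquad(0\le t<N).$$

By the last statement of Lemma 3, $v_t[d]=0$ for all $t<N$. By induction on $t$, block $d$ vanishes in every $x_t$, $z_t$ and $\nabla f(x_t)$ with $t<N$.

Every output therefore has $\overline x[d]=0$. By (6) and (7),

$$f(\overline x)-\min f\ge1-\frac{32}K-\frac14\ge\frac12.$$

The gap for $F$ is thus at least $R^2/(2T)$. Since $d\le5\log(N+1)$, this completes the proof. ∎

## Appendix D: Proofs of Theorem 3 and Corollary 2

*Proof of Theorem 3.* On $\mathcal F_{L,R}$, we have $\|\nabla F(x)\|\le L(\|x\|+R)$. So all $q_i$ and $\nabla F(q_i)$ are bounded uniformly in $F$. A *program* is a fixed sequence of rescalings and gradient steps with nonnegative step sizes. We prove the following claim by induction on $j\le k$.

*Claim.* Let $y=\sum_{l<j}b_l\nabla F(q_l)$ with fixed real $b_l$, and let $M,\varepsilon>0$. Some program with $2^j-1$ gradient steps and total step length at most $\varepsilon$ maps every $x$ with $\|x\|\le M$ to within $\varepsilon$ of $x+y$, for every $F\in\mathcal F_{L,R}$.

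For $j=0$, use the empty program. For $j\ge1$, write $y=b\nabla F(q)+y'$ with $q=q_{j-1}$ and $b=b_{j-1}$. Both $q$ and $y'$ are fixed combinations of the gradients $\nabla F(q_l)$ with $l<j-1$. Choose $\Lambda\ne0$ such that

$$0\le-\frac b\Lambda\le\frac\varepsilon3,\qquad\frac{|b|L(M+\varepsilon)}{|\Lambda|}\le\frac\varepsilon3.$$

The program has three stages.

1. Add $\Lambda q$, using the induction hypothesis with tolerance $\varepsilon/3$. The result is $x'=x+\Lambda q+e$ with $\|e\|\le\varepsilon/3$.
2. Rescale by $1/\Lambda$, take a step of size $-b/\Lambda$, and rescale by $\Lambda$. The result is $x'+b\nabla F\big(q+(x+e)/\Lambda\big)$, which lies within $\varepsilon/3$ of $x'+b\nabla F(q)$.
3. Add $y'-\Lambda q$, using the induction hypothesis with tolerance $\varepsilon/3$. This is allowed because the result of stage 2 is bounded uniformly in $x$ and $F$.

The error and the total step length are each at most $\varepsilon$. The number of gradient steps is $2(2^{j-1}-1)+1=2^j-1$. This proves the claim.

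Apply the claim with $j=k$, $y=q_k$ and $x=0$. Consecutive rescalings can be merged, and those before the first step have no effect. Hence the program is a scaled run. ∎

*Proof of Corollary 2.* The lower bound is Theorem 2 with $\Gamma=0$. For the upper bound, we give two choices of coefficients that do not depend on $F$.

Gradient descent with constant step $H/N\le1/L$ has error at most $R^2/(2H)$. Nesterov's method [6] has the form required in Theorem 3, and its error after $k$ gradients is at most $4LR^2/(k+1)^2$. Simulate it with $k=\lfloor\log(N+1)\rfloor$ and sufficiently small $\varepsilon\le H$, and pad the run with steps of size zero. Since gradients are uniformly bounded on bounded sets, the error is at most $5LR^2/\log^2(N+1)$.

The better of these two choices gives the stated order. Since $\sup\inf\le\inf\sup$, both quantities have this order. ∎

## Appendix E: Proof of Theorem 4

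*Proof.* For part 1, fix a minimizer $x^*$. Let $q_i$ be its orthogonal projection onto $V_i=\mathrm{span}\{\nabla F(q_l):l<i\}$, so that $q_0=0$. Suppose that $\nabla F(q_i)\in V_i$ for some $i<d$. Then

$$F(x^*)\ge F(q_i)+\langle\nabla F(q_i),x^*-q_i\rangle=F(q_i),$$

so $q_i$ is a minimizer, and the sequence is constant from then on. Otherwise, the dimension of $V_i$ grows at every step, and $q_d=x^*$. In both cases $q_d$ is a minimizer. Apply Theorem 3 to the coefficients of this sequence, with $k=d$, and let $\varepsilon\to0$.

For part 2, take $D=1$, $T=2^dH/\delta+2^{20}d^2/L$ and $K=LT$. Let $F$ be the restriction of $f/T$ to the $d$-dimensional subspace $\{x[0]=0\}$. This subspace contains $p^\circ$, and by Lemma 1 it contains $\nabla f(x)$ at each of its points. So $F$, which is coercive, has minimum at most $1/(4T)$. A scaled run on $F$ of total step length at most $H$ is a scaled run on $f$ of total step length at most $\delta2^{-d}$.

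Lemma 3 therefore applies with $\omega_t=1$. If $N\le2^d-2$, the interval $[0,N)$ is $d$-short, and Lemma 2 gives $|u_N[d]|\le(\rho_d/8)\|u_N\|_\infty$. Since $w_N=x_N$ and $g_d=\min_jg_j$, it follows that

$$|x_N[d]|\le\|x_N\|/16.$$

If $\|x_N\|\le1$, then $\phi_d(x_N)\ge3/4$. Otherwise, $\phi_0(x_N)\ge5$. In either case (6) gives $f(x_N)\ge1/2$. Hence $F(x_N)-\min F\ge1/(4T)$ for every such run. This completes the proof. ∎
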